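\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Res}{Res}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}

\title{\bf \Large Nonisotropic sub-Riemannian geodesics on $SU(3)$ and time optimal phase gates for three level quantum systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the minimum time, and an optimal control, for the diagonal gates of a driftless three level $\Lambda$-system whose two transitions have couplings in an arbitrary ratio. The complex controls are bounded by $|u_1|^2+r|u_2|^2\le1$ with $r\geq1$. For $r=1$ this is the $K$-$P$ problem studied by Albertini, D'Alessandro and Sheller, where every gate on the two lower levels can be taken diagonal. For $r>1$ the $K$-$P$ structure is lost. We show that two explicit thresholds then divide the diagonal gates into two classes. In one class, fields of constant amplitude and detuning are optimal and the squared minimum time is a rational function. In the other, the optimal fields are modulated, and the minimum time is given by elliptic functions evaluated at the unique solution of two equations. In both classes optimality is global. Nondiagonal gates with $r>1$ are not treated.
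\end{abstract}

\section{Introduction}

A three level {\it $\Lambda$-system} has an excited level $|0\rangle$ which is coupled by two fields to two lower levels $|1\rangle$ and $|2\rangle$. In the interaction picture its evolution operator satisfies
\begin{equation}\label{sys}
\dot U=-iHU,\qquad U(0)={\bf 1},\qquad
H=\begin{pmatrix}0&\bar u_1&\bar u_2\\ u_1&0&0\\ u_2&0&0\end{pmatrix}.
\end{equation}
Each complex control $u_j$ is the product of a field and a coupling constant. After relabeling the lower levels and rescaling time, a bound on the total power of the fields therefore reads
\begin{equation}\label{bound}
|u_1|^2+r|u_2|^2\le 1,
\end{equation}
where $r\ge1$ is the square of the ratio of the coupling constants. We want to reach in minimum time the {\it phase gate}
\begin{equation}\label{target}
X_f=\diag(e^{2\pi i\theta_0},e^{2\pi i\theta_1},e^{2\pi i\theta_2}),\qquad \theta_0=-\theta_1-\theta_2 .
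\end{equation}
By a change of basis of the lower levels, this covers any control set which is the unit ball of a Hermitian norm, and any gate on the lower levels which preserves that set.

For $r=1$ this is a {\it $K$-$P$ problem} \cite{Jur}, \cite{BCG}, whose geodesics are products of two exponentials. Albertini, D'Alessandro and Sheller \cite{ADS} used this fact and the $U(2)$ symmetry to pass to an integer optimization problem. They solved it for gates with eigenvalues $e^{\pm2\pi i\hat\alpha}$ on the lower levels, $0<\hat\alpha<\frac13$ \cite[Theorem 2]{ADS}. The case $r=1$ is also an isoholonomic problem in the sense of Montgomery \cite{Mon}. In that setting S\"onnerborn obtained a lower bound which is attained when there are at least as many auxiliary levels as computational ones \cite{Son}. Bauer, Han and Yang \cite{BHY1}, \cite{BHY2} found the asymptotics of the minimum time near the identity for any number of lower levels. All of these results concern isotropic bounds.

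For $r\ne1$, Boscain, Chambrion and Charlot \cite{BCC} solved the problem of transferring the {\it population} between the two levels that are not directly coupled. There the phases are free, so one may use resonant controls and work on a two dimensional sphere. For a gate the phases are prescribed, and this reduction is not available. To our knowledge the minimum time to reach (\ref{target}) has not been determined for $r>1$.

We determine it here for all $r\geq1$ and all $\theta_1,\theta_2$ (Theorem \ref{main}). Up to an explicit threshold, fields of constant amplitude and detuning remain optimal. Beyond it the optimal fields are modulated by elliptic functions, and constant amplitudes may return, with a larger detuning, in further intervals of $r$. For example, the diagonal form of the optimal pulse in the example of \cite{ADS} stays optimal, after rescaling, exactly as long as $r\le(93+28\sqrt{11})/5\approx37.2$.

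We use the standard equivalence between minimum time and minimum energy, and the existence of minimizers \cite{ABB}. The minimum time is $2\pi T$, where $T$ is defined as follows.

\medskip
\noindent{\bf Problem 1} {\it Among the controls in $L^2[0,1]$ for which the solution of $\dot U=-2\pi iHU$, $U(0)={\bf 1}$, satisfies $U(1)=X_f$, find the minimum $T^2$ of $E_1+rE_2$, where $E_j:=\int_0^1|u_j|^2dt$.}
\medskip

If $u$ solves Problem 1, then $T^{-1}u(t/2\pi T)$ is time optimal for (\ref{sys}), (\ref{bound}). As a sub-Riemannian distance, $T$ is continuous in $(\theta_1,\theta_2,r)$. We take $\theta_1,\theta_2\in(0,1)$ and recover integer phases as limits at the end.

Several of our tools come from integrable systems. The Lax pair is Manakov's \cite{Man} (see \cite{JSV} for sub-Riemannian versions). Products of eigenfunctions at double points of a spectral curve are a classical test for stability \cite{EFM}. We also use Baker--Akhiezer functions \cite{Dub} and period preserving deformations of spectral curves \cite{GS}. Our contribution is to single out, among the infinitely many extremals, the globally optimal ones.

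In section \ref{s2} we show that optimal controls are of two types and prove a second order condition. Sections \ref{s3} and \ref{s4} apply this condition to each type. In section \ref{s5} we prove that the two types of surviving candidates occupy complementary regions of parameters, which solves the problem. Section \ref{s6} contains examples and a comparison with \cite{ADS}. Three technical lemmas are proved in the Appendix.

\section{Extremals and a second order condition for optimality}\label{s2}

Whenever we speak of an optimal control in sections \ref{s2}--\ref{s4}, we assume $r>1$ and $\theta_1\ne\theta_2$. Let $u$ be optimal for Problem 1. Denote by $\mathcal K$ the complex block diagonal matrices with blocks of size $1$ and $2$, and by $\mathcal P$ the block antidiagonal ones. Set
\[
B:=\diag(1,0,0),\qquad D:=\diag(w_0,w_1,w_2):=\diag(0,1,r).
\]
For a matrix function $X(t)$ put $\tilde X:=U^\dagger XU$ and $\nabla X:=\dot X+2\pi i[H,X]$, so that $\frac d{dt}\tilde X=\widetilde{\nabla X}$.

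\begin{lemma}\label{regular}
If $K(t)\in\mathcal K$ and $\nabla K=0$, then $K$ is a scalar matrix.
\end{lemma}
\begin{proof}
The two components of $\nabla K=0$ are $\dot K=0$ and $[H,K]=0$. If $K$ is not scalar, the second one confines $(u_1,u_2)$ to a fixed complex line. Then $U$ fixes the vector of the lower levels orthogonal to that line, which contradicts $\theta_1,\theta_2\notin\Z$.
\end{proof}

Up to a fixed isomorphism, the differential of the endpoint map sends a variation $V$ of $H$ to $\int_0^1\tilde Vdt$. By the lemma it is onto the traceless Hermitian matrices. The Lagrange multiplier rule gives a Hermitian $M(t)$ with $\nabla M=0$ and $M_{j0}=w_ju_j$ for $j=1,2$. Its diagonal entries $m_j$ are constant, and we normalize $m_0=0$. With $n:=M_{12}$, the equation $\nabla M=0$ is the three wave system
\begin{equation}\label{wave}
\dot u_1=2\pi i(m_1u_1+nu_2),\quad r\dot u_2=2\pi i(\bar nu_1+m_2u_2),\quad \dot n=-2\pi i(r-1)u_1\bar u_2 .
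\end{equation}
Since $M(1)=X_fM(0)X_f^\dagger$ and (\ref{wave}) is invariant under diagonal conjugation, $|u_2|^2$ is $1$-periodic along the extended solution.

For $z\in\mathbb C$ let $\dot U_z=-2\pi i(H+zB)U_z$, $U_z(0)={\bf 1}$, and define
\[
Y(t,z):=zD-M(t),\qquad W(z):=X_f^{-1}U_z(1).
\]
From $[H,D]=[B,M]$ we get $Y(t,z)=U_zY(0,z)U_z^{-1}$. Since $X_f$ commutes with $D$, it follows that $W(z)$ commutes with $Y(0,z)$. Moreover $W(0)={\bf 1}$, $\det W=e^{-2\pi iz}$, and $W(z)$ is unitary for real $z$. We write its eigenvalues as $e^{-2\pi i\kappa}$. For real $z$, along a smooth branch of unit eigenvectors $\psi$, first order perturbation theory gives
\begin{equation}\label{slope}
\frac{d\kappa}{dz}=\omega(\psi):=\int_0^1\|BU_z\psi\|^2dt .
\end{equation}

Let $\Sigma$ be the projective closure of the cubic $\det(Y(t,z)-y)=0$, which does not depend on $t$. We call $u$ {\it monochromatic} if each $u_j$ is a constant times $e^{2\pi i\nu_jt}$, with $\nu_j$ real.

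\begin{lemma}\label{dich}
If $u$ is not monochromatic, then $\Sigma$ is smooth.
\end{lemma}
\begin{proof}
Let $\xi=|u_2|^2$, $J=r\bar u_1nu_2$, $(\alpha_0,\alpha_1,\alpha_2)=(|n|^2,r^2|u_2|^2,|u_1|^2)$ and $x_j=w_jz-m_j-y$. Then
\begin{equation}\label{cubic}
\det(Y-y)=x_0x_1x_2-\textstyle\sum_j\alpha_jx_j-2\re J .
\end{equation}
By (\ref{wave}) the $\alpha_j$ are affine functions of $\xi$, with slopes $\alpha'=r(1-r,r,-1)$. As (\ref{cubic}) is conserved, $\re J=\ell(\xi)$ is affine too. Also $r^2\dot\xi=4\pi\im J$.

If $\xi$ is constant, then $J$ is a real constant and the $|u_j|$ are nonzero constants. By (\ref{wave}), $u$ is monochromatic. Otherwise $\dot\xi^2$ is a constant multiple of the cubic polynomial $G=\alpha_0\alpha_1\alpha_2-\ell^2$. Being periodic, $\xi$ oscillates between two simple roots of $G$, so $G$ has no multiple root. Conservation of (\ref{cubic}) also gives $\sum\alpha_j'x_j+2\ell'=0$ for all $(z,y)$.

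The three points of $\Sigma$ at infinity are distinct, hence smooth. At a finite singular point, the gradient of (\ref{cubic}) in $x$ is orthogonal to $(1,1,1)$ and $(0,1,r)$, so it is a multiple of $\alpha'$. Thus for some complex $\xi_0$ we have $\alpha_j(\xi_0)=x_kx_l$ whenever $\{j,k,l\}=\{0,1,2\}$. Then $\ell(\xi_0)=-x_0x_1x_2$. This gives $G(\xi_0)=0$ and $G'(\xi_0)=x_0x_1x_2(\sum\alpha_j'x_j+2\ell')=0$, a contradiction.
\end{proof}

If $u$ is monochromatic, then $H(t)=e^{2\pi iAt}H(0)e^{-2\pi iAt}$ for a real diagonal $A$, unique up to a scalar. By (\ref{wave}) the same formula holds for $M$. Comparing with the evolution of $Y$, we find
\begin{equation}\label{comm}
[A+H+zB,\,Y]=0 .
\end{equation}

\begin{proposition}\label{second}
Let $u$ be optimal and $z\neq0$.
\begin{enumerate}
\item[(i)] Let $\psi_a$ be a unit right eigenvector and $\psi_b^\dagger$ a unit left eigenvector of $Y(0,z)$, with eigenvalues $y_a\ne y_b$. Suppose they are also right and left eigenvectors of $W(z)$, for the same eigenvalue. Then $z$ is real and
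\[
(y_a-y_b)\,(\omega(\psi_a)-\omega(\psi_b))/z<0 .
\]
\item[(ii)] If $u$ is not monochromatic and $z\notin\R$, then ${\bf 1},W(z),W(z)^2$ are linearly independent.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal N$ be the space of $\mathcal P$-valued functions $V$ with $\int_0^1\tilde V=0$. The second order term of the Magnus expansion gives the Hessian of the Lagrangian on $\mathcal N$ as the symmetric bilinear form
\[
Q(V,V')=\int_0^1\Big(\tfrac12\Tr D(VV'+V'V)+\pi i\Tr M(0)\big[\tilde V(t),\textstyle\int_0^t\tilde V'\big]\Big)dt .
\]
The endpoint map is a submersion at $u$, so optimality implies $Q(V^\dagger,V)\ge0$. If equality holds, then $Q(\cdot,V)=0$ on $\mathcal N$.

Call $\Psi=U_z\Psi_0U_z^{-1}$ a {\it mode} if $\Psi_0$ commutes with $W(z)$. Equivalently, $\nabla\Psi=-2\pi iz[B,\Psi]$ and $\Psi(1)=X_f\Psi(0)X_f^\dagger$. Then $V_\Psi:=[B,\Psi]=\nabla(i\Psi/2\pi z)$ lies in $\mathcal N$, and $\Xi:=[Y,\Psi]$ is again a mode. Since $DV_\Psi+V_\Psi D$ is the $\mathcal P$ part of $-[D,\Psi]$, we obtain
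\begin{equation}\label{Qmode}
Q(V,V_\Psi)=-\frac1{2z}\int_0^1\Tr(V\Xi)\,dt,\qquad V\in\mathcal N.
\end{equation}

{\it Claim. If $Q(V_\Psi^\dagger,V_\Psi)=0$, then $[Y,\Xi]=0$. If in addition $u$ is not monochromatic, then $\Xi$ is a linear combination of ${\bf 1}$ and $Y$.}

Indeed, (\ref{Qmode}) then vanishes on $\mathcal N$. Hence $\Xi=K+\Lambda$ with $K(t)\in\mathcal K$ and $\nabla\Lambda=0$. Since $\nabla K=-2\pi iz[B,\Xi]\in\mathcal P$, the matrix $K$ is constant. It commutes with $X_f$, so it is diagonal. The matrices ${\bf 1},D,B$ span the diagonal matrices. After subtracting from $\Xi$ a combination of the modes ${\bf 1}$ and $Y=zD-M$, we may therefore assume $K=czB$. The equation for $\nabla K$ then says that the $\mathcal P$ part of $\Lambda$ is $cH$.

If $c=0$, then $\Lambda$ is scalar by Lemma \ref{regular}. If $c\ne0$, write $\Lambda=c(A+H)$ with $A(t)\in\mathcal K$. Now $\nabla\Lambda=0$ gives $\dot A=0$ and $\dot H=2\pi i[A,H]$, and $A$ is diagonal because it commutes with $X_f$. So $u$ is monochromatic, and $\Xi=c(A+H+zB)$ commutes with $Y$ by (\ref{comm}). This proves the Claim.

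For two modes one computes $\frac d{dt}\Tr(\Psi^\dagger\Xi)=2\pi i(\bar z-z)\Tr(V_\Psi^\dagger\Xi)$, and the left side has integral zero. Hence $Q(V_\Psi^\dagger,V_\Psi)=0$ whenever $z\notin\R$.

For (i), take $\Psi_0=\psi_a\psi_b^\dagger$. Then $[Y,\Xi]=(y_a-y_b)^2\Psi\ne0$, so $Q(V_\Psi^\dagger,V_\Psi)>0$ and $z$ is real. By (\ref{Qmode}) this positive number equals $-(y_a-y_b)(\omega(\psi_a)-\omega(\psi_b))/2z$.

For (ii), smoothness of $\Sigma$ implies that the eigenspaces of $Y(0,z)$ are lines, so its commutant has dimension $3$. If ${\bf 1},W,W^2$ were dependent, the modes would form a space of dimension at least $5$. The matrices $\Xi$ would then span a space of dimension at least $2$. But they are traceless combinations of ${\bf 1}$ and $Y$.
\end{proof}

\section{Monochromatic controls}\label{s3}

Let $A=\diag(\mu_0,\mu_1,\mu_2)$ with $e^{2\pi iA}=X_f$, and consider
\begin{equation}\label{mono}
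u_j(t)=\sqrt{E_j}\,e^{2\pi i(\mu_j-\mu_0)t},\qquad j=1,2.
\end{equation}
Because $M(1)=X_fM(0)X_f^\dagger$, every monochromatic optimal control has this form up to constant phases. For (\ref{mono}) we have $W(z)=e^{-2\pi i(A+H(0)+zB)}$. The eigenvalues of $A+H(0)+zB$ are the solutions $\kappa$ of $z=z(\kappa)$, where
\begin{equation}\label{zrat}
z(\kappa):=\kappa-\mu_0-\sum_{j=1}^2\frac{E_j}{\kappa-\mu_j}
=\frac{(\kappa-\lambda_0)(\kappa-\lambda_1)(\kappa-\lambda_2)}{(\kappa-\mu_1)(\kappa-\mu_2)} .
\end{equation}
So (\ref{mono}) reaches $X_f$ exactly when the $\lambda_k$, which interlace $\mu_1,\mu_2$, are integers. This is the mechanism behind the integer problem of \cite{ADS}. In particular, each integer $m\geq1$ gives a control reaching $X_f$, with $(\lambda_0,\lambda_1,\lambda_2)=(0,1,m+1)$ and
\begin{equation}\label{vertex}
\begin{gathered}
\mu_0=2-\theta_1-\theta_2,\qquad\mu_1=m+\theta_1,\qquad\mu_2=\theta_2,\\
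E_1=\frac{(1-\theta_1)(m+\theta_1)(m-1+\theta_1)}{m+\theta_1-\theta_2},\qquad
E_2=\frac{\theta_2(1-\theta_2)(m+1-\theta_2)}{m+\theta_1-\theta_2}.
\end{gathered}
\end{equation}

We now define the thresholds. Fix $\theta_2$. For $a\ge\theta_2$ let $m=m(a):=\max\{1,\lfloor a\rfloor\}$, and define $q\in[0,1)$ by
\[
\frac q{1-q}=\frac{(a+1)(a-\theta_2)}{(a+1-\theta_2)(m+1-a)}\cdot\frac{a-m}{a-1},
\]
where the last factor is $1$ if $m=1$. Put
\begin{equation}\label{curve}
\vartheta(a):=a+1-m-q,\qquad
\varrho(a):=1+\frac{(a-\theta_2)(a+1-\theta_2)(a+1-q-\theta_2)}{\theta_2(1-\theta_2)(m+1-\theta_2)} .
\end{equation}
These formulas are chosen so that, for noninteger $a>\theta_2$ and the data (\ref{vertex}) with $m=m(a)$,
\begin{equation}\label{meaning}
z(a)=z(a+1)\iff\theta_1=\vartheta(a),\quad\text{and then}\quad
\varrho(a)-1=\frac{(a-\theta_2)(a+1-\theta_2)}{E_2}.
\end{equation}

\begin{lemma}\label{monot}
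The functions $\vartheta$ and $\varrho$ are continuous in $(a,\theta_2)$, and $\varrho$ increases strictly from $1$ to $\infty$. Moreover $\vartheta(\theta_2)=\theta_2$ and $0<\vartheta\le1$, with $\vartheta(a)=1$ exactly at the integers $a\ge2$.
\end{lemma}

The proof is in Appendix \ref{appA}. For $r\ge1$ we can therefore define
\begin{equation}\label{thresholds}
\Theta_+(\theta_2,r):=\vartheta(\varrho^{-1}(r)),\qquad \Theta_-(\theta_2,r):=1-\Theta_+(1-\theta_2,r).
\end{equation}
The second formula reflects the symmetry $u\to-\bar u$, $U\to\bar U$, $\theta_j\to1-\theta_j$ of Problem 1.

\begin{proposition}\label{monoprop}
For almost every $(\theta_1,\theta_2,r)$ the following holds. If (\ref{mono}) is optimal and $\mu_2<\mu_1$, then $\theta_1\ge\Theta_+$ and the control is given by (\ref{vertex}) with $m=m(\varrho^{-1}(r))$. If $\mu_1<\mu_2$, the symmetric statement holds, with $\theta_1\le\Theta_-$.
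\end{proposition}
\begin{proof}
By symmetry assume $\mu_2<\mu_1$. After adding an integer to $A$, we have $0=\lambda_0<\mu_2<\lambda_1<\mu_1<\lambda_2$. The eigenvector of $A+H(0)+zB$ belonging to $\kappa$ has components $1$ and $\sqrt{E_j}/(\kappa-\mu_j)$. The eigenspaces are lines, so by (\ref{comm}) $Y(0,z)$ is a polynomial in this matrix. Its first row shows that the corresponding eigenvalue is $y(\kappa)=-\sum w_jE_j/(\kappa-\mu_j)$.

For $s\in\mathbb C$, the other two solutions $x,x'$ of $z(\kappa)=z(s)$ are the roots of
\[
\chi_s(\kappa)=(\kappa-\mu_1)(\kappa-\mu_2)+E_1\frac{\kappa-\mu_2}{s-\mu_1}+E_2\frac{\kappa-\mu_1}{s-\mu_2}.
\]
The discriminant $\Delta(s)=(x-x')^2$ is a rational function of degree $4$. It tends to $+\infty$ at its double poles $\mu_1,\mu_2$, and $\Delta(\infty)=(\mu_1-\mu_2)^2\ne1$. Furthermore
\[
\frac{y(x')-y(x)}{x'-x}=\sum_{j=1}^2\frac{w_jE_j}{\chi_s(\mu_j)}=-\frac{(r-1)(s-s_*)}{\mu_1-\mu_2},\qquad s_*:=\mu_2-\frac{\mu_1-\mu_2}{r-1}.
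\]

There are countably many choices of the integers $\lambda_k$ and $\lfloor\mu_j\rfloor$. For each choice, the $1/z'(\lambda_k)$ are three different polynomials in $(\theta_1,\theta_2)$. Outside a null set of parameters we may thus assume that the $z'(\lambda_k)$ are distinct, so that $\Delta'(\lambda_k)\ne0$. We may also assume that $\Delta(s_*)\ne1$, that $\theta_1\ne\vartheta(1)$, and that $\theta_1$ is a regular value of $\vartheta$.

Let $\Delta(s)=1$ and $z(s)\neq0$. Then Proposition \ref{second}(i) applies to the eigenvectors belonging to $x$ and $x'$. The function (\ref{zrat}) is real only on the real axis, where $z'>0$. Using (\ref{slope}) we conclude that
\begin{equation}\label{sign}
s\in\R,\qquad (s-s_*)\,z(s)\,\Delta'(s)>0 .
\end{equation}
Hence $\Delta=1$ has four real simple roots. None lies in $(\mu_2,\mu_1)$. Indeed $\Delta(\lambda_1)\ge4$, so a root on either side of $\lambda_1$ would come with a root of opposite slope on the same side, contradicting (\ref{sign}).

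Order the complementary arc from $\mu_1$ through $\infty$ to $\mu_2$, and call the roots $s_1\prec s_2\prec s_3\prec s_4$. The signs of $\Delta'$ there are $-,+,-,+$. Along this arc $(s-s_*)z(s)$ also has the signs $-,+,-,+$, with changes at $\lambda_2$, $\min\{0,s_*\}$ and $\max\{0,s_*\}$. So (\ref{sign}) forces
\[
s_1\preceq\lambda_2\preceq s_2\preceq\min\{0,s_*\}\preceq s_3\preceq\max\{0,s_*\}\preceq s_4 .
\]
In particular $\lambda_1^2=\Delta(\lambda_2)\le1$. Thus $\lambda_1=1$, $\mu_2=\theta_2$, and $\lambda_2=m+1$ for some $m\ge1$, with $\Delta(0)=m^2$. If $s_*<0$, then $\Delta(0)\le1$, so $m=1$ and $0\in\{s_3,s_4\}$. In all cases, therefore, {\it exactly one nonzero root lies in $(s_*,\mu_2)$}. If $m\ge2$, then also $0<s_3<s_*<s_4$.

For a root $s<\mu_2$ we have $\{x,x'\}=\{a,a+1\}$ with $\mu_2<a<\mu_1<a+1$. If $m\geq2$ and $s$ is $s_3$ or $s_4$, then $z(a+1)=z(s)>0$, so $a+1>m+1$. Hence $\mu_1=m+\theta_1$ in all cases, and the control is (\ref{vertex}). The numbers $a$ belonging to these roots lie in $I_m$, where $I_1=(\theta_2,2)$ and $I_m=(m,m+1)$ for $m\geq2$.

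By (\ref{meaning}) they solve $\vartheta(a)=\theta_1$. Conversely, every solution $a\in I_m$ of this equation gives a nonzero root $s<\mu_2$. Evaluating $\chi_s(\mu_2)$ shows that
\[
s=\mu_2-\frac{\mu_1-\mu_2}{\varrho(a)-1},
\]
so $s>s_*$ is equivalent to $a>a_*:=\varrho^{-1}(r)$. Thus $\vartheta-\theta_1$ has exactly one zero in $I_m$ to the right of $a_*$. If $m\ge2$ it also has one to the left, so $a_*\in I_m$ in all cases. The zero on the right is simple and $\vartheta(m+1)=1>\theta_1$. Hence $\vartheta(a_*)\le\theta_1$.
\end{proof}

\section{A two parameter family of elliptic controls}\label{s4}

For $L>0$ define
\begin{equation}\label{Zdef}
Z(v):=\sum_{k\ge1}\frac1{e^{kL-v}-1}-\sum_{k\ge0}\frac1{e^{kL+v}-1},\qquad
\wp(v):=Z'(v)=\sum_{k\in\Z}\frac1{4\sinh^2\frac{v-kL}2}.
\end{equation}
Up to a real additive constant, $\wp$ is the Weierstrass function of the lattice $L\Z+2\pi i\Z$. The word {\it elliptic} refers to this lattice. The function $Z$ is $2\pi i$-periodic, has residue $-1$ at the lattice points, and satisfies
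\[
Z(v+L)=Z(v)-1,\qquad Z(L-v)=-Z(v).
\]
It maps $(0,L)$ increasingly onto $\R$ and $\R+\pi i$ decreasingly onto $\R$. For $0<\im v<\pi$ we have $\im Z>0$, term by term.

Fix $\theta_2\in(0,1)$. For $(a,L)\in\R\times(0,\infty)$ let $\kappa(v):=a+Z(v)$. Define $p_0<b_2<p_2$ in $(0,L)$ and $p_1,b_1$ in $\R+\pi i$ by
\begin{equation}\label{points}
\kappa(p_0)=0,\quad\kappa(b_2)=\theta_2,\quad\kappa(p_1)=\kappa(p_2)=1,\quad b_1=p_0+p_1+p_2-b_2 .
\end{equation}
With $R(b):=2-Z(b-p_0)-Z(p_2-b)$, set
\begin{equation}\label{Phi}
\Phi(a,L):=(\theta_1,r):=\Big(\kappa(b_1),\ \frac{R(b_2)}{R(b_1)}\Big).
\end{equation}
Both $b_1-p_1$ and $p_2-p_0$ lie in $(0,L)$. The monotonicity of $Z$ then gives $0<\theta_1<1$ and $1<R(b_1)<2<R(b_2)$, so $r>1$.

By Abel's theorem there is an elliptic function $z(v)$ with zeros $p_0,p_1,p_2$ and poles $0,b_1,b_2$, normalized by $z\sim-1/v$ at $0$. It has the form
\begin{equation}\label{zell}
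z=\text{const}-\sum_{j=1}^2c_j\big(Z(v)-Z(v-b_j)\big),\qquad c_1+c_2=-1 .
\end{equation}
The equality $z(p_0)=z(p_2)$ reads $c_1R(b_1)+c_2R(b_2)=0$. Hence
\begin{equation}\label{cj}
c_1=-\frac r{r-1},\qquad c_2=\frac1{r-1}.
\end{equation}
We also need the expansion
\begin{equation}\label{trace}
z=\kappa-\mu_0+O(v)\quad\text{as }v\to0,\qquad\mu_0:=2-\theta_1-\theta_2 .
\end{equation}
To prove it, follow the three solutions $v_k(z)$ of $z(v)=z$ from $v_k(0)=p_k$ to $z=\infty$. The differentials $\sum dv_k$ and $\sum d\kappa(v_k)-dz$ on the $z$-sphere have no pole except possibly a simple one at $\infty$, so they vanish. Thus $\sum v_k=b_1+b_2$ and $\sum\kappa(v_k)=z+2$. The limits of the $v_k$ are $0,b_1,b_2$, up to periods with sum zero, and (\ref{trace}) follows.

\begin{proposition}\label{ellcontrol}
Let $(\theta_1,r)=\Phi(a,L)$. The control
\begin{equation}\label{ell}
u_j(t)=\sqrt{|c_j|}\;e^{2\pi i(\theta_j-\mu_0)t}f_{b_j}(t),\qquad
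f_b(t):=\sum_{k\in\Z}\frac{e^{2\pi ikt}}{2\sinh\frac{b-kL}2},
\end{equation}
reaches $X_f$ at $t=1$, and $E_j=c_j\wp(b_j)$.
\end{proposition}
\begin{proof}
The value of $E_j$ is Parseval's identity. As a function of $b$, $f_b$ has simple poles at the lattice points, with residue $1$ at $0$. It satisfies $f_{b+L}=e^{2\pi it}f_b$ and $f_{b+2\pi i}=-f_b$. Also $|c_j|\overline{f_{b_j}}=-c_jf_{-b_j}$. We claim that, with $\kappa=\kappa(v)$ and $z=z(v)$,
\begin{align*}
\tfrac1{2\pi i}\dot f_{b_j-v}+(\theta_j-\kappa)f_{b_j-v}+f_{b_j}f_{-v}&=0,\\
\tfrac1{2\pi i}\dot f_{-v}+(\mu_0-\kappa+z)f_{-v}-\textstyle\sum_jc_jf_{-b_j}f_{b_j-v}&=0 .
\end{align*}
Each left side is multiplied by $e^{-2\pi it}$ under $v\to v+L$ and by $-1$ under $v\to v+2\pi i$. Its poles at $0$ and $b_j$ cancel, by (\ref{zell}), (\ref{trace}) and $\kappa(b_j)=\theta_j$. So it vanishes by Liouville's theorem.

The two identities say that the vector with components
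\[
\psi_0=e^{2\pi i(\mu_0-\kappa)t}f_{-v},\qquad\psi_j=\sqrt{|c_j|}\,e^{2\pi i(\theta_j-\kappa)t}f_{b_j-v}
\]
solves $\dot\psi=-2\pi i(H+zB)\psi$. At $v=p_k$ we have $z=0$ and $\kappa\in\Z$, so $U(1)\psi(0)=\psi(1)=X_f\psi(0)$.

These three vectors $\psi(0)$ are independent. Otherwise a nontrivial combination of $f_{-v}(0)$, $f_{b_1-v}(0)$, $f_{b_2-v}(0)$ would vanish at all $p_k$. Its quotient by $z$ would be entire, hence zero as above. This is impossible, because the three functions have different poles. Therefore $U(1)=X_f$.
\end{proof}

\begin{proposition}\label{ellprop}
For almost every $(\theta_1,\theta_2,r)$ the following holds. If an optimal control is not monochromatic, then $(\theta_1,r)=\Phi(a,L)$ for some $(a,L)$, and the energies of this control are $E_j=c_j\wp(b_j)$.
\end{proposition}
\begin{proof}
{\it Step 1: the curve.} By Lemma \ref{dich}, $\Sigma$ is smooth. So for real $z$ the Hermitian matrix $Y$ has three distinct eigenvalues. For real $z\ne0$ label these {\it sheets} by $y_0/z<y_1/z<y_2/z$. Then $y_j/z\to w_j$ as $z\to\pm\infty$, and sheets $0$ and $2$ are exchanged at $z=0$.

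The real part of $\Sigma$ thus has two components. Hence $\Sigma=\mathbb C/(L\Z+2\pi i\Z)$ for some $L>0$, with conjugation $v\to\bar v$. We put the point at infinity of sheet $0$ at $v=0$, and orient $v$ so that $z$ increases along the real axis. Call $b_1,b_2$ the other points at infinity and $p_0,p_1,p_2$ the zeros of $z$. They can be labeled so that $0<p_0<b_2<p_2<L$, sheet $2$ is the arc $(p_0,p_2)$, and sheet $1$ is $\R+\pi i$. Since $\im z>0$ for $0<\im v<\pi$, $z$ decreases along $\R+\pi i$.

{\it Step 2: the function $\kappa$.} The matrix $W(z)$ acts on the eigenlines of $Y(0,z)$ by a holomorphic nonvanishing function $e^{-2\pi i\kappa}$ on the affine part of $\Sigma$. For large $|z|$, let $\psi^j(t)$ be the eigenvector of $D-M(t)/z$ with eigenvalue near $w_j$ and $j$-th component $1$. The solution $U_z\psi^j(0)$ is proportional to $\psi^j(t)$, and $\psi^j(1)=e^{-2\pi i\theta_j}X_f\psi^j(0)$. So on this branch
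\[
\kappa_j\equiv\theta_j+\int_0^1\big((H+zB)\psi^j\big)_j\,dt\pmod 1 .
\]
Since $\psi^j_0=-\bar u_j/z+O(z^{-2})$ for $j=1,2$, we get
\begin{equation}\label{asym}
\kappa_0\equiv z+\theta_0+O(z^{-1}),\qquad\kappa_j\equiv\theta_j-E_j/z+O(z^{-2}).
\end{equation}
Thus $d\kappa$ has a single double pole, at $v=0$, and it is real on the real axis. So $d\kappa=(N_1\wp+\beta)dv$ with $N_1,\beta$ real. Its periods are integers and $\kappa\sim z$ at $0$. Hence $\beta=0$ and $\kappa=a+N_1Z$, with $N_1$ a positive integer.

As $W(0)={\bf 1}$, all $\kappa(p_k)$ are integers. Normalize $\kappa(p_0)=0$ and put $N_2:=\kappa(p_2)\ge1$. The function $y$ is bounded at $v=0$, and $y\sim w_jz$ at $b_j$. So the residue theorem for $y\,dv$ gives
\begin{equation}\label{resy}
\Res_{b_1}z+r\Res_{b_2}z=0 .
\end{equation}

{\it Step 3: an exceptional set.} Let $\omega_k$ be the value of $d\kappa/dz$ at $p_k$. From $\det W=e^{-2\pi iz}$ and the residue theorem for $dv/z$,
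\[
\textstyle\sum_k\omega_k=1,\qquad\sum_k\omega_k/\wp(p_k)=0 .
\]
Fix the integers $N_1,N_2,\kappa(p_1)$. Then $(a,L)$ determines the $p_k$. If two specified $\omega_k$ coincide, the two relations determine all three. They then determine $1/z$, which vanishes at $0$ and has residues $\omega_k/\kappa'(p_k)$. By (\ref{asym}) and (\ref{resy}), $(\theta_1,\theta_2,r)$ is in this case locally a smooth function of $(a,L)$. Such parameters form a null set, so we may assume that the $\omega_k$ are distinct.

{\it Step 4: $N_1=N_2=1$.} The commutant of $Y=Y(0,z)$ has the basis ${\bf 1},Y,Y^2$ for every $z$. The determinant of ${\bf 1},W,W^2$ in this basis is the entire function
\[
S(z)=\prod_{i<j}\frac{\zeta_i-\zeta_j}{y_i-y_j},
\]
where $\zeta_j$ is the eigenvalue of $W$ that goes with $y_j$. We count its zeros in two ways.

Choose $x_0\in\R$ with $x_0+\theta_0-\theta_j\notin\Z$ for $j=1,2$. On the circles $|z-x_0|=l$, with $l$ a large integer, (\ref{asym}) and $\theta_1\ne\theta_2$ give
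\[
S(z)=(C+o(1))\,z^{-3}e^{-2\pi iz}\sin\pi(z+\theta_0-\theta_1)\,\sin\pi(z+\theta_0-\theta_2),\qquad C\ne0 .
\]
So there are $4l-3$ zeros inside. By Step 3 the zero at the origin has order $3$, which leaves $4l-6$ others. They are real, by Proposition \ref{second}(ii).

For real $z$ let $k_j(z)$ be the continuous determination of $\kappa$ on sheet $j$ with $k_j(0)=0$. Then $k_0+k_1+k_2=z$. As $z$ runs over $\R$, the functions $k_1$ and $k_2$ increase by $N_1$ and $N_2$. A zero $z\neq0$ of $S$ occurs when some $k_i-k_j$, $i<j$, is an integer. By Proposition \ref{second}(i), $k_i'>k_j'$ there. Hence the number of these zeros, with multiplicity, is the total jump of
\[
I(z):=\sum_{i<j}\lfloor k_i(z)-k_j(z)\rfloor
\]
over $[x_0-l,x_0+l]\setminus\{0\}$.

We have $k_j'(0^-)=k_{2-j}'(0^+)$, and these slopes are distinct. It follows that $I(0^-)=I(0^+)$. At the two points $x_0\pm l$, the fractional parts of $k_i-k_j$ have the same nonzero limit as $l\to\infty$. Since $\sum_{i<j}(k_i-k_j)=2(k_0-k_2)$, for large $l$ we get
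\[
4l-6=I(x_0+l)-I(x_0-l)=2(2l-N_1-N_2)-2N_2 .
\]
Thus $N_1+2N_2=3$, and $N_1=N_2=1$.

{\it Step 5: conclusion.} Now $\kappa=a+Z$, $\kappa(p_2)=1$ and $\kappa(b_2)=\theta_2$. Choose the representative of $p_1$ with $\kappa(p_1)=1$. By Abel's theorem, $b_1$ can be chosen as in (\ref{points}). Then $\kappa(b_1)\in(0,1)$, so $\kappa(b_1)=\theta_1$. The function $z$ is (\ref{zell}), and (\ref{resy}) gives $r=-c_1/c_2=R(b_2)/R(b_1)$. Comparing (\ref{asym}) with (\ref{zell}) at $b_j$ gives $E_j=c_j\wp(b_j)$.
\end{proof}

\section{Solution of the minimum time problem}\label{s5}

It remains to understand the map $\Phi$, for fixed $\theta_2$. The function $\wp$ is real on the segment from $\frac L2$ to $\frac L2+\pi i$ and changes sign there. Let $v_*$ be its zero on this segment. The zeros of $\wp$ are then $v_*$ and $\bar v_*$, and they are simple. The next lemma is proved in Appendix \ref{appB}.

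\begin{lemma}\label{convex}
Let $\phi$ be a nonconstant elliptic function, real on the real axis, whose poles are simple and lie among $p_0,p_1,p_2$. Then $\phi'(v_*)\ne0$.
\end{lemma}

\begin{lemma}\label{local}
The map $\Phi$ is a local diffeomorphism. Along any nonzero vector $(\delta a,\delta L)$ with $\delta\theta_1=0$, the energies $E_j=c_j\wp(b_j)$ satisfy $\delta E_1+r\,\delta E_2=0$ and $\delta E_2\ne0$.
\end{lemma}
\begin{proof}
Let $\delta$ be the derivative along such a vector, at fixed $v$. For an elliptic function $f$ depending on $(a,L)$ put $\Omega_f:=\kappa'\delta f-f'\delta\kappa$. This is $\kappa'$ times the derivative of $f$ at fixed $\kappa$. It is elliptic, because $\delta f(v+L)=\delta f(v)-f'(v)\delta L$, and the same rule holds for $\kappa$.

By (\ref{points}), $\Omega_z$ vanishes at the $p_k$. Since $\delta\mu_0=0$, (\ref{trace}) shows that it has at most a simple pole at $0$. Near $b_j$ we have $z=-E_j/(\kappa-\theta_j)+O(1)$, so $\Omega_z=-\delta E_j/(v-b_j)+O(1)$. Hence $\Omega_z=Cz$ for a real constant $C$, and $\delta E_j=Cc_j$.

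Suppose $C=0$. Lemma \ref{convex}, applied to $1/z$, gives $z'(v_*)\ne0$. So $\delta\kappa$ vanishes at $v_*$ and $\bar v_*$. Then $h=\delta\kappa/\kappa'$ is entire and $2\pi i$-periodic, with $h(0)=0$ and $h(v+L)=h(v)-\delta L$. Its derivative is elliptic and entire, so $h=0$. This gives $\delta L=\delta a=0$, a contradiction. Thus $C\ne0$, and (\ref{cj}) gives the second assertion.

Now suppose that also $\delta r=0$. The function
\[
y:=\sum_{j=1}^2w_jc_j\big(Z(v-b_j)-Z(-b_j)\big)
\]
is elliptic and vanishes at $0$, and $y-w_jz$ is regular at $b_j$. So $\Omega_y-Cy$ has at most one simple pole, at $0$, and is therefore a real constant $C'$. At $v_*$ we obtain $Cz=-z'\delta\kappa$ and $Cy+C'=-y'\delta\kappa$. Hence $\phi=(Cy+C')/z$ has $\phi'(v_*)=0$. But $\phi(b_j)=Cw_j$, so $\phi$ is not constant. This contradicts Lemma \ref{convex}, and so the differential of $\Phi$ is injective.
\end{proof}

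The boundary behavior of $\Phi$ is established in Appendix \ref{appC}.

\begin{lemma}\label{boundary}
The second component of $\Phi$ tends to $\infty$ as $|a|\to\infty$ and as $L\to0$, in each case uniformly in the other variable. The map $\Phi$ extends continuously to $L=\infty$. There $a\ge\theta_2$ parametrizes the graph $\theta_1=\Theta_+(\theta_2,r)$, and $a\le\theta_2$ parametrizes the graph $\theta_1=\Theta_-(\theta_2,r)$. In both cases $r$ increases strictly from $1$ to $\infty$ with $|a-\theta_2|$.
\end{lemma}

\begin{proposition}\label{global}
We have $\Theta_-<\Theta_+$ for all $r>1$, and $\Phi$ is a diffeomorphism from $\R\times(0,\infty)$ onto $\{(\theta_1,r):r>1,\ \Theta_-<\theta_1<\Theta_+\}$.
\end{proposition}
\begin{proof}
Use the coordinates $(a,e^{-L})\in\R\times[0,1)$. By Lemma \ref{local} the Jacobian of $\Phi$ has a constant sign $\epsilon$. Take $(\theta_1,r)$ with $r>1$, on neither graph. By Lemma \ref{boundary} there is a rectangle, based on the line $e^{-L}=0$, such that the second component of $\Phi$ exceeds $r$ outside it and on its other three sides.

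The number of preimages of $(\theta_1,r)$, times $\epsilon$, is the winding number about this point of the image of the boundary of the rectangle. That curve crosses the level $r$ exactly twice, downward at $\Theta_-$ and upward at $\Theta_+$. So the winding number is $1$ if $\Theta_-<\theta_1<\Theta_+$, it is $-1$ if $\Theta_+<\theta_1<\Theta_-$, and it is $0$ otherwise.

At $r=\varrho(2)$ we have $\Theta_-<1=\Theta_+$. Hence $\epsilon=1$, and the value $-1$ never occurs. Points strictly between the graphs therefore have exactly one preimage, and points strictly outside have none. Points on the graphs have none either, because $\Phi$ is open. Finally, the image is connected and contains values of $r$ arbitrarily close to $1$ and arbitrarily large. So it meets every level $r>1$, which gives $\Theta_-<\Theta_+$.
\end{proof}

\begin{theorem}\label{main}
Let $r\ge1$ and $\theta_1,\theta_2\in(0,1)$, and let $\Theta_\pm=\Theta_\pm(\theta_2,r)$ be given by (\ref{curve}), (\ref{thresholds}). The minimum time in which (\ref{sys}), subject to (\ref{bound}), reaches the diagonal gate (\ref{target}) is $2\pi T$, where $T$ is as follows.
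\begin{enumerate}
\item[(i)] If $\theta_1\ge\Theta_+$, let $m=\max\{1,\lfloor\varrho^{-1}(r)\rfloor\}$. Then
\[
T^2=\frac{(1-\theta_1)(m+\theta_1)(m-1+\theta_1)+r\,\theta_2(1-\theta_2)(m+1-\theta_2)}{m+\theta_1-\theta_2},
\]
and the monochromatic control (\ref{mono}), (\ref{vertex}) solves Problem 1.
\item[(ii)] If $\theta_1\le\Theta_-$, then (i) applies to $(1-\theta_1,1-\theta_2)$. The value of $T$ is the same, and the control $u$ is replaced by $-\bar u$.
\item[(iii)] If $\Theta_-<\theta_1<\Theta_+$, the equation $\Phi(a,L)=(\theta_1,r)$ has exactly one solution. With $\wp$ and $b_1,b_2$ given by (\ref{Zdef}) and (\ref{points}),
\[
T^2=\frac r{r-1}\big(\wp(b_2)-\wp(b_1)\big),
\]
and the control (\ref{ell}) solves Problem 1. In this region $\partial^2(T^2)/\partial r^2<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $r>1$ and $\theta_1\ne\theta_2$, outside the null sets of Propositions \ref{monoprop} and \ref{ellprop}, and take an optimal control. If it is monochromatic, then by Proposition \ref{monoprop} we are in case (i) or (ii), and $T^2$ has the stated value. If it is not, then by Propositions \ref{ellprop} and \ref{global} we are in case (iii), again with the stated value. By Proposition \ref{global} the three cases are disjoint. So each formula holds almost everywhere in its own region.

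Each region lies in the closure of its interior. This includes $r=1$, where $\Theta_\pm=\theta_2$. Each formula is continuous on its region. In (i), $m$ is locally constant, since it jumps only where $\Theta_+=1$. In (iii), $(a,L)$ depends smoothly on $(\theta_1,\theta_2,r)$ by the implicit function theorem. As $T$ is continuous, the formulas hold everywhere. The stated controls reach $X_f$ with cost $T^2$, so they are optimal.

In case (iii), Lemma \ref{local} gives $\partial_r(T^2)=E_2$ and $\partial_rE_2\ne0$. The sign is negative because $T^2$ is a minimum of affine functions of $r$, hence concave.
\end{proof}

\section{Conclusions}\label{s6}

Given a phase gate and the ratio $r$, one first solves the monotone equation $\varrho(a)=r$ for $\theta_2$ and for $1-\theta_2$. This yields $\Theta_\pm$. If $\theta_1$ is not strictly between them, the optimal control is read off from (\ref{vertex}). Otherwise one solves (\ref{Phi}) for $(a,L)$ and uses (\ref{ell}). No comparison between extremals is needed. Gates that fix one of the lower levels follow by continuity. Letting $\theta_1\to1$ gives $T^2=r\theta_2(1-\theta_2)$, and letting $\theta_2\to0$ gives $T^2=\theta_1(1-\theta_1)$.

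For the diagonal gates with the spectrum considered in \cite{ADS}, the first threshold has a closed form.

\begin{corollary}\label{cor}
Let $\theta_2=\hat\alpha\in(0,\frac12)$ and $\theta_1=\beta:=1-\hat\alpha$, and let $r\geq1$. Then $T^2\le\frac{1+r}2(2\hat\alpha-\hat\alpha^2)$, with equality if and only if
\[
r\le r_*:=\frac{\big(\sqrt3\,\beta+\sqrt{4\beta^2-1}\big)^2}{1-\beta^2}.
\]
\end{corollary}
\begin{proof}
The bound is the cost of (\ref{vertex}) with $m=1$. On $(\theta_2,2)$ the equation $\vartheta(a)=\beta$ is $a^2-a=3\beta^2-1$. It has exactly one root there, which is simple, and $\varrho=r_*$ at this root by (\ref{meaning}). So case (i) holds with $m=1$ for $r\le r_*$, and case (iii) holds for $r$ slightly larger. There $T^2$ is strictly concave in $r$. Being concave everywhere, it stays strictly below the bound for all $r>r_*$.
\end{proof}

\begin{example}
For $\hat\alpha=\frac18$, the value in the example of \cite{ADS}, we find $r_*=(93+28\sqrt{11})/5$. The isotropic pulse is thus optimal until one coupling is about $6.1$ times the other.

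At the opposite extreme, let $\theta_1=\theta_2=\frac12$, so that $X_f=\diag(1,-1,-1)$. Here $\Theta_-=1-\Theta_+$, and case (iii) holds for every $r>1$. By symmetry $a=\frac12$, $b_2=\frac L2$ and $b_1=\frac L2+\pi i$. For $L=4$ we get $r\approx2.06$ and $T^2\approx1.13$, whereas the isotropic pulse costs $\frac38(1+r)\approx1.15$.
\end{example}

For $r=1$ and $\theta_1\ge\theta_2$, Theorem \ref{main} reduces to
\[
T^2=\theta_1+2\theta_2-(\theta_1^2+\theta_1\theta_2+\theta_2^2).
\]
In \cite{ADS} the gate is required only up to a scalar matrix. This amounts to minimizing over the shifts of both phases by $0$, $\frac13$ and $\frac23$. For $0<\hat\alpha<\frac13$ the result is $\min\{2\hat\alpha-\hat\alpha^2,\ \frac23-\hat\alpha-\hat\alpha^2\}$. It agrees with \cite[Theorem 2]{ADS} for $\hat\alpha\le\frac29$ and is smaller for $\frac29<\hat\alpha<\frac13$. The reason is that the integer problem solved there allows the scalar in only one of the two exponential factors of the geodesic.

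Our method has two limits. It needs $X_f$ to commute with $D$, since otherwise $W(z)$ need not commute with $Y(0,z)$. So we have no result for nondiagonal gates when $r>1$. With more than two lower levels the Lax pair persists, but the spectral curve generally has higher genus, and we do not know a substitute for Lemma \ref{convex}.

\appendix
\section*{APPENDIX}

\section{Proof of Lemma \ref{monot}}\label{appA}

At an integer $a\ge2$, $q$ has the limit $1$ from the left and the value $0$. Substitution in (\ref{curve}) shows that $\vartheta$ and $\varrho$ are continuous there and that $\vartheta=1$. At $a=\theta_2$ we have $q=0$, $\vartheta=\theta_2$ and $\varrho=1$.

For $m=1$, with $d=2a+2-3\theta_2$,
\[
q=\frac{(a+1)(a-\theta_2)}d,\quad \vartheta=\frac{(a-\theta_2)^2+a+\theta_2-\theta_2^2}d=1-\frac{(2-a)(1+a-2\theta_2)}d .
\]
So $0<\vartheta<1$ and $q'\le(2a+1-\theta_2)/d<2$.

For $m\ge2$ and $x=a-m\in(0,1)$,
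\[
q=\frac{gx}{1-x+gx},\qquad g=\frac{(a+1)(a-\theta_2)}{(a-1)(a+1-\theta_2)}\in(1,2).
\]
Here $g'/g<\frac1{a(a-1)}-\frac2{a^2-1}<0$. So $x<q<1$, which gives $0<\vartheta<1$, and $q'\le g<2$.

In both cases $q'<2$ and $q<1$. Hence the logarithmic derivative of $\varrho-1$,
\[
\frac1{a-\theta_2}+\frac1{a+1-\theta_2}+\frac{1-q'}{a+1-q-\theta_2},
\]
is positive. It is clear from (\ref{curve}) that $\varrho\to\infty$. \qed

\section{Proof of Lemma \ref{convex}}\label{appB}

The argument is modeled on the role of convexity in the Rad\'o--Kneser--Choquet theorem on harmonic maps. Summing geometric series in (\ref{Zdef}) gives
\begin{equation}\label{fourier}
Z(\tfrac L2+v)=\sum_{k\ge1}\frac{\sinh kv}{\sinh(kL/2)},\qquad|\re v|<\tfrac L2 .
\end{equation}
Hence $\wp(\frac L2+i\tau)=\sum_kk\cos(k\tau)/\sinh(kL/2)$. At $\tau=\frac\pi2$ this is an alternating series with decreasing terms and negative first term. So $v_*=\frac L2+i\tau_*$ with $0<\tau_*<\frac\pi2$. Let $e_1,e_2,e_3$ be the values of $\wp$ at $\frac L2$, $\frac L2+\pi i$ and $\pi i$. Then $e_2,e_3<0$, and the same series shows that $e_1>|e_2|$.

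{\it Step 1: the curve $\Gamma(v):=\wp(v_*-v)$, $v\in\R/L\Z$, is strictly convex.} It is a simple closed curve, because $\wp$ is injective modulo $L$ on $0<\im v<\pi$. So it suffices to show that its curvature does not vanish, which follows if $h(x):=\im(\wp''/\wp')(x+i\tau_*)>0$ for all real $x$. The function $h$ is even and $L$-periodic. Comparing poles, we have, up to a real constant,
\[
(\wp''/\wp')'(v)=3\wp(v)-\wp(v+\pi i)-\big[\wp(v+\tfrac L2)+\wp(v+\tfrac L2+\pi i)\big].
\]
For a rectangular lattice, the imaginary part of the Weierstrass function is negative in the first quarter of the period rectangle. It changes sign from each quarter to the adjacent ones. The bracket is, up to a real constant, the Weierstrass function of $L\Z+\pi i\Z$ at $v+\frac L2$. So for $0<\re v<\frac L2$ and $0<\im v<\frac\pi2$, each of the three terms on the right, taken with its sign, has negative imaginary part.

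Thus $h$ is smallest at $x=\frac L2$. From $\wp'^2=4\prod_j(\wp-e_j)$ and $\wp(v_*)=0$ we get
\[
h(\tfrac L2)=\tfrac12\im\wp'(v_*)\Big(\frac1{|e_2|}+\frac1{|e_3|}-\frac1{e_1}\Big).
\]
This is positive, because $e_1>|e_2|$ and $\wp(\frac L2+i\tau)$ decreases through its simple zero $\tau_*$.

{\it Step 2: $\Gamma(p_1)$ is an average of points of this curve.} For $k\in\Z$ let $v_k\in(0,L)$ satisfy $\kappa(v_k)=k$. Then $v_0=p_0$ and $v_1=p_2$. The function $\pi\cot\pi\kappa$ is single valued on the torus minus the origin. Its poles are $p_1$ and the $v_k$, with residues $1/\wp$. It is uniformly bounded on the loops $|\kappa|=l+\frac12$ around the origin, $l$ a large integer, whose lengths tend to $0$.

Apply the residue theorem outside these loops to $f\,\pi\cot(\pi\kappa)\,dv$, for $f=1$ and for $f=\Gamma$. The double pole of $\Gamma$ at $v_*$ contributes nothing, because $\kappa'(v_*)=0$. We obtain
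\[
\frac{f(p_1)}{|\wp(p_1)|}=\sum_{k\in\Z}\frac{f(v_k)}{\wp(v_k)} .
\]
So $\Gamma(p_1)$ is a convex combination of all the $\Gamma(v_k)$, with positive weights.

{\it Step 3.} No $v_k$ lies strictly between $p_0$ and $p_2$. By Step 1, all $\Gamma(v_k)$ with $k\ne0,1$ therefore lie strictly on one side of the line through $\Gamma(p_0)$ and $\Gamma(p_2)$. By Step 2 so does $\Gamma(p_1)$. Thus the three points $\Gamma(p_k)$ are not collinear.

Finally, $\phi=\text{const}+\sum_k\beta_kZ(v-p_k)$, where the $\beta_k$ are real, not all zero, and have sum zero. Hence $\phi'(v_*)=\sum_k\beta_k\Gamma(p_k)\ne0$. \qed

\section{Proof of Lemma \ref{boundary}}\label{appC}

Since $R(b_1)<2$ and $Z$ increases on $(0,L)$, we have $r>1-Z(p_2-p_0)$. From $p_2-p_0<\min\{p_2,L-p_0\}$ it follows that $r>\max\{a,1-a\}$. On $(0,L)$ we have $\wp\ge1/(4\sinh^2\frac L2)$. For small $L$ this gives $p_2-p_0\le4\sinh^2\frac L2\le\frac L4$, and then
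\[
r>1-Z(\tfrac L4)\ge1+\frac L{16\sinh^2(L/2)} .
\]
This proves the first assertion.

The substitution $v\to L-v$ shows that replacing $(a,\theta_2)$ by $(1-a,1-\theta_2)$ replaces $(\theta_1,r)$ by $(1-\theta_1,r)$. By Lemma \ref{monot}, it remains to prove that $\Phi(a,L)\to(\vartheta(a_0),\varrho(a_0))$ when $L\to\infty$ and $a\to a_0\ge\theta_2$.

By (\ref{Zdef}), $Z(v)-(1-e^v)^{-1}\to0$ uniformly for $|\re v|\le\frac L2$. Consider a variable point of $(0,L)$ or of $\R+\pi i$. If $Z$ has a noninteger limit there, the point converges after a shift by a fixed multiple of $L$. Also, $Z\to0$ there if and only if the point is {\it far}, meaning that $\re v\to\infty$ and $L-\re v\to\infty$.

{\it The case $a_0>\theta_2$, $a_0\notin\Z$.} Let $m=m(a_0)$. The limit $\kappa_\infty=a_0+(1-e^v)^{-1}$ of $\kappa$ satisfies
\[
e^v=\frac{a_0+1-\kappa_\infty}{a_0-\kappa_\infty},\qquad\kappa_\infty'=(a_0-\kappa_\infty)(a_0+1-\kappa_\infty).
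\]
If $a_0>1$, the points $p_0,p_2,p_1-mL$ converge. If $a_0<1$, the points $p_0,p_1,p_2-L$ converge. In both cases $\kappa_\infty$ takes the values $0,1,m+1$ at the limits. So $b_2$ and $b_1-mL$ converge as well, to points where $\kappa_\infty$ equals $\mu_2=\theta_2$ and $\mu_1=m+\lim\theta_1$.

In the limit, the relation $e^{b_1+b_2}=e^{p_0+p_1+p_2}$ says that the rational function (\ref{zrat}) with these zeros and poles has $z(a_0)=z(a_0+1)$. By the definition of $q$, this means $\lim\theta_1=\vartheta(a_0)$.

The function $z(\kappa_\infty(v))$ is rational in $e^v$ and takes equal values at $e^v=0$ and $e^v=\infty$. So it has the form (\ref{zell}), with $Z$ replaced by its limit. By (\ref{meaning}), its coefficient $c_2$ equals $E_2/\kappa_\infty'(b_2)=1/(\varrho(a_0)-1)$. It vanishes at the limits, modulo $L$, of $p_0$ and $p_2$. Hence $R(b_2)/R(b_1)\to-c_1/c_2=\varrho(a_0)$.

At the remaining values of $a_0$, which are isolated, it suffices to show that $\Phi$ has a limit. The continuity of $\vartheta$ and $\varrho$ then identifies it.

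{\it The case $a_0=m\in\{2,3,\dots\}$.} The points $p_0,p_2,b_2$ converge, and so does $R(b_2)$. The point $p_1-(m-1)L$ is far, and $b_1-p_1$ is bounded. Hence $\theta_1\to1$ and $R(b_1)\to1$.

{\it The case $a_0=1$.} The points $p_0,b_2$ converge, while $p_1,p_2$ are far. By (\ref{fourier}), at a far point $Z(v)=(1+o(1))\sinh(v-\frac L2)/\sinh\frac L2$. So $Z(p_1)=Z(p_2)$ implies $p_1+p_2-L\to\pi i$. Thus $b_1-L$ converges, and with it $\theta_1$. Since $p_2-b_2$ and $p_2-b_1+L$ are far, both $R(b_j)$ converge.

{\it The case $a_0=\theta_2$.} The points $p_0,p_1,p_2-L$ converge and $b_2$ is far. So $b_1=L-b_2+O(1)$ is far too. Hence $\theta_1\to\theta_2$ and both $R(b_j)$ tend to $2$. \qed

\end{document}
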